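# Sharp knot and smoothness thresholds for a spline-based association statistic with bivariate interval-censored data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wu, Zhang and Zhou measure the association between two interval-censored event times by inserting a spline sieve maximum likelihood estimator into a covariance functional. They state root-$n$ normality when the joint distribution function has Hölder smoothness $s>3$. We determine how far this can be improved. Take $k\asymp n^\kappa$ deterministic quasi-uniform knots per axis, with $0<\kappa<1/2$, and splines of order greater than $s\ge1$. We prove that the centered efficient normal limit holds for every distribution satisfying the regularity conditions if and only if $1/(2s)\le\kappa<3/8$. For such knots the threshold 3 can therefore be lowered to $4/3$, and no further. The upper endpoint corresponds to $n^{3/4}$ parameters. It comes from a second-order bias, which we compute for linear likelihood families with uniformly bounded projections, and which persists for some independent, infinitely smooth event times. The results concern the estimator as originally defined. They also cover its computational version with nonnegative coefficients when $s>2$ and $\kappa<1/6$.

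*Key words and phrases:* Higher-order bias, Increasing dimension, Interval censoring, Sieve estimation.

## 1. Introduction

Under interval censoring, an event time is known only through its position relative to a few inspections. Its distribution function cannot be estimated at the parametric rate, but smooth functionals often can. Geskus and Groeneboom (1997) showed this for the univariate nonparametric maximum likelihood estimator (NPMLE). For two event times, Wu and Zhang (2012) introduced a tensor spline sieve for current status data, and Groeneboom (2013) studied smoothed estimators in the same model.

Wu, Zhang and Zhou (henceforth WZZ) extended the spline sieve to two inspections per event and built an association statistic from it. Their Theorem 2 states that this statistic is root-$n$ normal when the smoothness index $s$, written $p+r$ there, exceeds 3. That statement does not specify the number of knots. Their convergence rate is optimized by $n^{1/(2s+2)}$ knots per axis, whereas their numerical work uses $n^{1/3}$. It is thus unclear which knot numbers are valid and how much smoothness is needed.

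General sieve theory gives sufficient conditions (Shen, 1997; Chen et al., 2006). The customary requirement of convergence faster than $n^{-1/4}$ allows $D=o(n^{1/2})$ parameters. This order cannot be improved for plug-in estimators in general (Portnoy, 1988; Cattaneo et al., 2019; Lin et al., 2024), although it can in linear regression (Mammen, 1989). For general Z-estimators, Lin et al. (2024) reached $D=n^{2/3}$, up to logarithms, with a jackknife correction.

In this paper we show that the uncorrected statistic of WZZ tolerates $D=o(n^{3/4})$ parameters and that this order is sharp. Its likelihood is linear in the parameter. In fixed dimension, the bias of order $1/n$ is known to vanish for such families; see Cox and Snell (1968) and Amari (1985). We compute the next term and control the remainder up to $D=n^{1-\epsilon}$. The same optimization problem defines the Lagrange multiplier of empirical likelihood, which Hjort et al. (2009) studied in growing dimension for the purpose of likelihood ratio limits.

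We also show that the approximation error is, in the worst case, harmless only with at least the order $n^{1/(2s)}$ of knots. The product form of this error is familiar from series estimation (Newey, 1994). Together the two restrictions give the threshold $s=4/3$.

Section 2 describes the estimator, and Section 3 states the main theorems. Section 4 treats the version used in computation, and Section 5 discusses the scope of the results. All proofs are in the supplementary material that follows Section 5.

## 2. Method

### 2.1 The Spline-based Sieve NPMLE

We take the inspection window to be $[0,1]$ on both axes. The event times $(T_1,T_2)$ lie in $[\tau_0,\tau_1]^2$, where $\tau_0<0$ and $\tau_1>1$. They have distribution function $F$ and marginals $F_1,F_2$. The inspection times are independent of them and have density $g$ on
$$\mathcal D=\{(u_1,v_1,u_2,v_2):0\le u_i,\ u_i+d\le v_i\le1,\ i=1,2\}.$$
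We assume $0<d<1/2$, so that the whole window is inspected. Put $(t_{i,0},t_{i,1},t_{i,2},t_{i,3})=(-\infty,u_i,v_i,\infty)$. An observation $x$ consists of the inspection times and the pair $\Delta\in\{1,2,3\}^2$ defined by $t_{i,\Delta_i-1}<T_i\le t_{i,\Delta_i}$. Let $P$ be its law and $\mathbb P_n$ the empirical measure of $n$ independent observations.

We regard a joint distribution function and its marginals as one function $\theta$ on
$$\Omega=[0,1]^2\cup([0,1]\times\{\infty\})\cup(\{\infty\}\times[0,1]).$$
The true value is $\theta_0=F|_\Omega$. For a function $h$ on $\Omega$, extended by zero elsewhere, define
$$Lh(x)=\sum_{a,b\in\{0,1\}}(-1)^{a+b}h(t_{1,\Delta_1-a},t_{2,\Delta_2-b}).$$
The nine cell probabilities are $p_\theta=L\theta+1\{\Delta=(3,3)\}$. We write $p=p_{\theta_0}$.

Let $\mathcal S_k$ consist of the functions that are tensor splines of order $l$ on the square and splines of order $l$ on the two segments, with $k$ knot intervals in $[0,1]$. The estimator $\hat\theta_n$ maximizes $\mathbb P_n\log p_\theta$ over
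$$\Psi_n=\{\theta\in\mathcal S_k:p_\theta>0\text{ everywhere}\}.$$
This is the sieve (2.9) of WZZ restricted to $\Omega$. Their constraints (2.8) say exactly that the nine cell probabilities are positive. Values outside $\Omega$ affect neither the likelihood nor the statistic below.

### 2.2 The Association Statistic

The statistic is $\rho(\hat\theta_n)$, where
$$\rho(\theta)=\int_0^1\!\!\int_0^1\{\theta(t_1,t_2)-\theta(t_1,\infty)\theta(\infty,t_2)\}\,dt_1dt_2 .$$
The derivative of $\rho$ at $\theta_0$ is
$$\dot\rho(h)=\int_0^1\!\!\int_0^1\{h(t_1,t_2)-h(t_1,\infty)F_2(t_2)-F_1(t_1)h(\infty,t_2)\}\,dt_1dt_2 .$$
There is a unique $w\in L_2(\Omega)$ with $P(Lw\,Lh/p^2)=\dot\rho(h)$ for all $h$; see Section S2. Put $\varphi_0=Lw/p$. Then $\sigma^2=P\varphi_0^2$ is the efficient variance in Theorem 2 of WZZ, whose conclusion reads
$$\sqrt n\{\rho(\hat\theta_n)-\rho(\theta_0)\}\to_dN(0,\sigma^2).\tag{2.1}$$

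## 3. Asymptotic Theorems

Fix $s\ge1$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

**Regularity Conditions:**

**C1** $F$ belongs to the Hölder class $C^s([\tau_0,\tau_1]^2)$. For integer $s$, this means that its derivatives of order $s-1$ are Lipschitz.

**C2** $F$ has a density that is bounded away from zero on $[\tau_0,\tau_1]^2$.

**C3** $g$ is continuous and positive on $\mathcal D$.

**C4** The order $l>s$ is fixed. Both axes carry the same deterministic simple interior knots, which include 0 and 1. All knot intervals in $[\tau_0,\tau_1]$ have length between $c/k$ and $C/k$.

Conditions C1–C3 are the model conditions of WZZ, since smoothness of the marginals follows from C1. We call a pair $(F,g)$ satisfying them *admissible*. Condition C4 is assumed throughout.

Our first theorem does not involve censoring. Let $\mathcal H\subset L_2(P)$ be a finite-dimensional space of bounded functions with mean zero. For an orthonormal basis $S=(S_a)$, put $K_{xy}=S(x)^\top S(y)$. For $\varphi\in\mathcal H$, define
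$$\beta(\varphi)=\int\varphi_xK_{xx}^2-\iint\varphi_xK_{xy}^3-\iint\varphi_yK_{xx}K_{xy}^2+\iiint\varphi_yK_{xy}K_{yz}K_{xz}^2,\tag{3.1}$$
where $\varphi_x=\varphi(x)$ and every variable is integrated against $P$.

**Theorem 1.** *Let $\mathcal H$ and $\varphi\in\mathcal H$ depend on $n$. Suppose that, for fixed $C_0$ and $\epsilon>0$,*
$$\sup_{x,y}|K_{xy}|\le D,\quad \sup_x\int|K_{xy}|\,P(dy)\le C_0,\quad\|\varphi\|_\infty\le C_0,\quad1\le D\le n^{1-\epsilon}.$$
*With probability tending to one, $\mathbb P_n\log(1+\xi)$ has a unique maximizer $\hat\xi$ among the $\xi\in\mathcal H$ for which it is defined. For every $\gamma>0$, $\|\hat\xi\|_\infty=O_P(n^\gamma\sqrt{D/n})$. Moreover $|\beta(\varphi)|\le CD^2$, and*
$$P(\varphi\hat\xi)=\mathbb P_n\varphi-\frac{\beta(\varphi)}{n^2}+O_P\Big(\frac{\sqrt D}{n}+\frac{D^3}{n^3}\Big).$$

The main difficulty in applying Theorem 1 is the integral bound on $K$. One observation links distant corners of a rectangle, so the information matrix is not banded. Lemmas 1 and 2 below supply the bound, with $D\asymp k^2$.

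**Theorem 2.** *Let $(F,g)$ be admissible, $k\to\infty$ and $k\le n^{1/2-\epsilon}$. There are constants $b_k=o(k^{-s})$ and $\beta_k=O(k^4)$ such that*
$$\rho(\hat\theta_n)-\rho(\theta_0)=\mathbb P_n\varphi_0+b_k-\frac{\beta_k}{n^2}+o_P(n^{-1/2})+O_P\Big(k^{-2s}+\frac{k^6}{n^3}\Big).$$
*If $T_1$ and $T_2$ are independent, then $b_k=O(k^{-2s})$.*

The next theorem is our main result. It shows that the exponents in the general bounds on $b_k$ and $\beta_k$ are both sharp.

**Theorem 3.** *Let $k\asymp n^\kappa$ with $0<\kappa<1/2$. Then (2.1) holds for every admissible pair if and only if*
$$\frac1{2s}\le\kappa<\frac38 .$$
*Such a $\kappa$ exists if and only if $s>4/3$. Outside this range the following occurs.*

*(i) If $\kappa<\min\{1/(2s),3/8\}$, there is an admissible pair for which $\sqrt n\{\rho(\hat\theta_n)-\rho(\theta_0)\}\to+\infty$ in probability along a subsequence.*

*(ii) There is an admissible pair $(F^*,g^*)$, with both members $C^\infty$ and with $T_1,T_2$ independent, such that for $3/8\le\kappa<1/2$,*
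$$\sqrt n\,\rho(\hat\theta_n)=\sqrt n\,\mathbb P_n\varphi_0-m_n\{1+o_P(1)\},\qquad 0<m_n\asymp k^4n^{-3/2}.$$

Both pairs are fixed as $n$ grows. By (i), the choice $\kappa=1/(2s+2)$ does not guarantee (2.1) for any $s$. The choice $\kappa=1/3$ guarantees it exactly when $s\ge3/2$.

Under independence, Theorem 2 gives (2.1) on the larger range $1/(4s)<\kappa<3/8$. Part (ii) shows that the upper endpoint is unchanged. If $3/8<\kappa<1/2$, a two-sided Wald test using a consistent estimate of $\sigma$ rejects the true null hypothesis at $(F^*,g^*)$ with probability tending to one.

The failure in (ii) also occurs arbitrarily close to every admissible pair.

**Theorem 4.** *Let $s\ge4/3$, let $k\asymp n^\kappa$ with $3/8\le\kappa<1/2$, and let $(F,g)$ be any admissible pair. For all but finitely many $t\in[0,1]$, (2.1) fails at $((1-t)F+tF^*,\,(1-t)g+tg^*)$.*

## 4. The Computed Sieve NPMLE

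For computation, WZZ replace $\Psi_n$ by a sieve $\Psi_n'$ of I-splines with nonnegative coefficients. By their (4.17), this sieve contains every tensor spline $\sum\alpha_{ij}B_i\otimes B_j$ on $[\tau_0,\tau_1]^2$ that vanishes on the two lower edges, equals one at $(\tau_1,\tau_1)$, and satisfies
$$\alpha_{i+1,j+1}-\alpha_{i+1,j}-\alpha_{i,j+1}+\alpha_{i,j}\ge0.\tag{4.1}$$
The marginals are then the restrictions to the upper edges.

**Theorem 5.** *Let $s>2$, let $(F,g)$ be admissible, and let $k\asymp n^\kappa$ with $0<\kappa<1/6$. With probability tending to one, every maximizer over $\Psi_n'$ agrees with $\hat\theta_n$ on $\Omega$. Within this range, the computed statistic therefore satisfies (2.1) for all admissible pairs if and only if $\kappa\ge1/(2s)$.*

In particular, for every $s>3$, the conclusion of Theorem 2 of WZZ can fail at $\kappa=1/(2s+2)$, over either sieve.

## 5. Concluding remarks

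The threshold $4/3$ belongs to the estimator and is not a minimax bound. For even $n$, let $\hat\rho_A$ and $\hat\rho_B$ be the statistics from the two halves of the sample, computed with the same knots. In $\frac43\rho(\hat\theta_n)-\frac16(\hat\rho_A+\hat\rho_B)$, the term $\beta_k/n^2$ cancels. By Theorem 2, this combination has the limit (2.1) for $1/(2s)\le\kappa<5/12$, a range that is nonempty when $s>6/5$.

We have not treated data-dependent knots, the bootstrap standard error, or the sieve $\Psi_n'$ with $\kappa\ge1/6$. Thus our results do not decide the behavior of the particular implementation in the simulations of WZZ. Their rate theorem also refers to a subset of $\Psi_n$ that is not specified in their main text, and we make no claim about it.

## Supplementary Material

### S1. Proof of Theorem 1

Write $\mathbb G=\mathbb P_n-P$ and $\delta=\sqrt{D/n}$.

*Step 1: a graph bound.* Consider a connected multigraph with $V$ vertices and $E$ edges, loops allowed, and attach a factor $K_{xy}$ to each edge $xy$. Fix one vertex and integrate the others against $P$. Bound the factors outside a spanning tree by $D$, and integrate the tree from its leaves. This gives
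$$\int\prod_{\rm edges}|K|\le C_0^{V-1}D^{E-V+1}.\tag{S.1}$$
In particular, $|\beta(\varphi)|\le CD^2$.

*Step 2: moments.* A *tree integral* $T(x)$ of degree $j$ is obtained from a tree rooted at $x$ by integrating $j$ non-root vertices against $\mathbb G$ and the other non-root vertices against $P$. For each fixed tree and each even $m$, we claim that
$$|ET(x)|\le C\delta^{2\lceil j/2\rceil},\quad ET(x)^m\le C\delta^{jm},\quad \operatorname{Var}\{P(\varphi T)\}\le C\delta^{2j}/D.\tag{S.2}$$
Grouping equal sample indices gives
$$E\mathbb G^{\otimes j}=\sum_\pi\frac{n(n-1)\cdots(n-|\pi|+1)}{n^j}\bigotimes_{B\in\pi}E(\delta_X-P)^{\otimes B}.$$
The sum is over partitions without singletons, so $|\pi|\le j/2$. Expanding a block $B$ gives terms in which some of its vertices are merged and all resulting vertices are integrated against $P$. There are at most $j-|\pi|$ mergers in total. By (S.1), the partition contributes $O\{(D/n)^{j-|\pi|}\}$. This proves the first bound. The second follows because $T^m$ is a tree integral of degree $jm$.

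For the variance, take two copies of the tree. If no block meets both copies, the term cancels against the squared mean up to a relative error $O(1/n)$. Such terms contribute $O(\delta^{2j}/n)$. If a block meets both copies, then either one merger joins the two trees without creating a cycle, or that block is not completely merged. In both cases the integral is $O(D^{2j-|\pi|-1})$. Since $|\pi|\le j$, these terms contribute $O(\delta^{2j}/D)$.

*Step 3: expansion of the maximizer.* Define
$$\Phi(\xi,z)(x)=\int\frac{K_{xy}}{1+\xi(y)}\,(P+z\mathbb G)(dy).$$
The $L_2(P)$ gradient of the objective is $\Phi(\xi,1)$. Since $K$ annihilates constants and reproduces $\mathcal H$, the equation $\Phi(\xi,z)=0$ is equivalent to
$$\xi(x)=z\int\frac{K_{xy}}{1+\xi(y)}\,\mathbb G(dy)+\int \frac{K_{xy}\,\xi(y)^2}{1+\xi(y)}\,P(dy).$$
This has a formal solution $\sum_{j\ge1}z^j\xi_j$ with $\xi_j\in\mathcal H$. By induction, $\xi_j$ is a fixed linear combination of tree integrals of degree $j$. The reproducing property and Hölder's inequality give $\|\xi_j\|_\infty\le CD^{1/m}\|\xi_j\|_{L_m(P)}$. Hence (S.2) yields $\|\xi_j\|_\infty=O_P(n^\gamma\delta^j)$ for every $\gamma>0$.

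Put $r=n^{\epsilon/4}$ and fix $J\ge4$. With probability tending to one, $\sum_{j\le J}r^j\|\xi_j\|_\infty\le1/4$. On this event, $z\mapsto\Phi(\sum_{j\le J}z^j\xi_j,z)(x)$ is holomorphic for $|z|\le r$, is bounded by $CDr$, and has a zero of order at least $J+1$ at the origin. By Schwarz's lemma, $\bar\xi=\sum_{j\le J}\xi_j$ satisfies
$$\|\Phi(\bar\xi,1)\|_\infty\le CDr^{-J}\le n^{-3}$$
for a sufficiently large fixed $J$ and all large $n$.

We have $\dim\mathcal H\le D$ and $|S|^2\le D$. By the matrix Chernoff inequality (Tropp, 2012), the least eigenvalue of $\mathbb P_nSS^\top$ is at least $1/2$, except with probability at most $De^{-n/(8D)}$. On the $L_2(P)$ ball of radius $n^{-2}$ about $\bar\xi$ we have $\|\xi\|_\infty\le1/2$. The second derivative of the objective in any unit direction is therefore at most $-2/9$ there, and the objective is smaller on the boundary than at $\bar\xi$. By concavity, it has a unique global maximizer, which lies in the ball. This proves the bound on $\|\hat\xi\|_\infty$.

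Since $P(\varphi\xi_1)=\mathbb P_n\varphi$, (S.2) now gives
$$P(\varphi\hat\xi)=\mathbb P_n\varphi+\sum_{j=2}^4EP(\varphi\xi_j)+O_P(\sqrt D/n+D^3/n^3).\tag{S.3}$$

*Step 4: the bias.* Write $\xi_j=\vartheta_j^\top S$ and $\varphi=e^\top S$. Put
$$M_j=PS^{\otimes j},\quad A=\mathbb GS,\quad R_j=S^{\otimes j}-M_j-M_{j+1}[S],\quad Y_j=\mathbb GR_j,$$
where brackets denote tensor contraction. Every entry of $R_j$ is orthogonal to 1 and to $S$. Substitute $\mathbb GS^{\otimes j}=Y_j+M_{j+1}[A]$ in the score equation and compare powers of $z$. We obtain $\vartheta_1=A$ and
$$\begin{aligned}
\vartheta_2&=-Y_2A,\\
\vartheta_3&=Y_2^2A-M_3[A,Y_2A]+Y_3[A,A],\\
\vartheta_4&=-Y_2\vartheta_3+M_3[A,\vartheta_3]+M_3[\vartheta_2,\vartheta_2]+2Y_3[A,\vartheta_2]-M_4[A,A,\vartheta_2]-Y_4[A,A,A].
\end{aligned}$$
Orthogonality gives $E\vartheta_2=0$.

Let $R=R_2$. Summing over repeated indices, set
$$\alpha_a=P(R_{ab}R_{bc}S_c),\quad\mu_a=M_{3,abc}P(R_{bd}R_{cd}),\quad\nu_a=M_{3,bcd}P(R_{ab}R_{cd}).$$
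The identity $S_aS_b=R_{ab}+1\{a=b\}+M_{3,abd}S_d$ and orthogonality give
$$P(R_{3,abc}R_{bc})=\alpha_a+\mu_a,\qquad P(R_{ab}R_{3,bcc})=\alpha_a+\nu_a.$$
A product of three centered averages has expectation $n^{-2}$ times the corresponding third moment. Thus
$$n^2E\vartheta_3=\alpha-\mu+(\alpha+\mu)=2\alpha.$$

In $EP(\varphi\xi_4)$, the partition with one block contributes $O(D^3/n^3)$ by Step 2. The other partitions are pairings, each with coefficient $(n-1)/n^3$. A pairing vanishes if it pairs an $A$ with a $Y_j$. Only the following terms of $\vartheta_4$ remain.

| Term | Value of its pairing |
|---|---|
| $Y_2M_3[A,Y_2A]$ | $\nu$ |
| $-Y_2Y_3[A,A]$ | $-\alpha-\nu$ |
| $M_3[A,Y_2^2A]$ | $\mu$ |
| $M_3[Y_2A,Y_2A]$ | $\mu$ |
| $-2Y_3[A,Y_2A]$ | $-2\alpha-2\mu$ |

These add up to $-3\alpha$. The sum in (S.3) is therefore $-e^\top\alpha/n^2+O(D^3/n^3)$.

Finally, $R(x)=\int S(y)S(y)^\top Q_x(dy)$, where $Q_x(dy)=\delta_x(dy)-K_{xy}P(dy)-P(dy)$. Hence
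$$e^\top\alpha=\iiint\varphi_yK_{yz}K_{zx}\,Q_x(dy)Q_x(dz)P(dx).$$
Terms involving the last summand of either $Q_x$ are $O(D)$ by (S.1). The remaining four terms form (3.1). ∎

### S2. Lemmas on the information form

We use the following properties of splines under C4 (Schumaker, 1981).

- B-splines are nonnegative, sum to one, and have supports of diameter $O(1/k)$.
- Each coefficient of a spline is at most $C$ times the supremum of the spline on any knot cell in the support of the corresponding B-spline.
- A function in $C^t$, $t\le l$, has a spline approximation with uniform error at most $Ck^{-t}$ times its Hölder norm.

Equivalence of norms on polynomials also gives $\|f\|_\infty\le Ck^2\|f\|_1$ on $\mathcal S_k$. Here the three parts of $\Omega$ carry Lebesgue measure.

Let $dx$ be Lebesgue measure on $\mathcal D$ times counting measure in $\Delta$, so that $P(dx)=gp\,dx$. By C2, $p\ge c$. For $j\in\{1,2,3\}^2$, put $z_j=(t_{1,j_1},t_{2,j_2})$. Summing over cells gives
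$$h(z_j)=\sum_{\Delta\le j}Lh,\qquad\text{and in particular}\quad\sum_\Delta Lh=0.\tag{S.4}$$
Let $\mathcal D'=\mathcal D\cap\{u_i\le1/2\le v_i,\ i=1,2\}$. Since $d<1/2$, every $f\ge0$ on $\Omega$ satisfies
$$\int_{\mathcal D'}\sum_jf(z_j)\asymp\int_{\mathcal D}\sum_jf(z_j)\asymp\int_\Omega f.\tag{S.5}$$

Call a weight $\lambda(x)$ *regular* if $0\le\lambda\le\Lambda$ everywhere and $\lambda\ge1/\Lambda$ over $\mathcal D'$. Define
$$\langle h,f\rangle_\lambda=\int\lambda\,Lh\,Lf\,dx.$$
By (S.4) and (S.5), $\langle h,h\rangle_\lambda\asymp\|h\|_2^2$. Every bounded linear functional therefore has a Riesz representer in $L_2(\Omega)$, and one in $\mathcal S_k$. The constants below depend on the weight only through $\Lambda$.

**Lemma 1.** *Let $\lambda$ be regular. If $h\in\mathcal S_k$ and $|\langle h,f\rangle_\lambda|\le\|f\|_1$ for all $f\in\mathcal S_k$, then $\|h\|_\infty\le C$.*

For ordinary least squares projections, bounds of this kind are due to Douglas et al. (1975) and Huang (2003). We use the exponential weights of finite element analysis, localizing one coordinate at a time.

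*Proof.* Fix $y\in[0,1]^2$ and $0<\gamma\le1$. Put $e_i(t)=k\exp(-\gamma k|t-y_i|)$ on $[0,1]$, and $e_i(\infty)=0$. For $J\subset\{1,2\}$, let
$$e_J(t_1,t_2)=\prod_{i\in J}e_i(t_i),\qquad N_J^2=\int_\Omega e_Jh^2.$$
Taking $f=h$ gives $N_\emptyset\le C$.

Let $J\neq\emptyset$. Write $h=\sum h_bB_b$ in the B-spline basis and choose a point $y^b$ in the support of each $B_b$. Set
$$f=\sum e_J(y^b)h_bB_b,\qquad h^\#=\sum|h_b|B_b.$$
On each support, $e_J$ either vanishes or varies by a factor $1+O(\gamma)$. With the coefficient bound, this gives
$$|f-e_Jh|\le C\gamma e_Jh^\#,\qquad\int e_J(h^\#)^2\le CN_J^2,\qquad\|f\|_1\le C_\gamma N_J.\tag{S.6}$$
Only constants marked with $\gamma$ depend on it.

For two corner indices $j,j'$, let $J'=\{i\in J:j_i=j_i'\}$. Then
$$\int_{\mathcal D}e_J(z_j)h(z_{j'})^2\le\begin{cases}CN_J^2,&J'=J,\\ C_\gamma N_{J'}^2,&J'\ne J.\end{cases}\tag{S.7}$$
Indeed, for $i\in J\setminus J'$, the point $z_{j'}$ does not involve $t_{i,j_i}$. The factor $e_i(t_{i,j_i})$ either vanishes or integrates to at most $2/\gamma$.

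Split $Lh=\sum_{a\in\{1,2,3\}^J}L_ah$, where $L_ah$ retains the corners with $(j_i)_{i\in J}=a$. These corners share one value of $e_J$, denoted $e^a$. Thus
$$\langle h,e_Jh\rangle_\lambda=\sum_a\int\lambda e^a(L_ah)^2\,dx+\sum_{a\ne a'}\int\lambda e^aL_ah\,L_{a'}h\,dx.$$
Applying (S.4) to the retained corners and then using (S.5), we see that the first sum is at least $cN_J^2$. We bound the second sum and $\langle h,f-e_Jh\rangle_\lambda$ by the Cauchy–Schwarz inequality, (S.6) and (S.7). The hypothesis then yields
$$(c-C\gamma)N_J^2\le C_\gamma N_J\Big(1+\sum_{J'\subsetneq J}N_{J'}\Big).$$
Fix $\gamma$ small. Induction on $|J|$ gives $N_J\le C$ for every $J$. Equivalence of norms on a knot cell containing $y$ bounds $|h(y)|$, $|h(y_1,\infty)|$ and $|h(\infty,y_2)|$ by multiples of $N_{\{1,2\}}$, $N_{\{1\}}$ and $N_{\{2\}}$, respectively. ∎

Let $G_x\in\mathcal S_k$ represent $f\mapsto Lf(x)$ for the weight $\lambda$, and put $G(x,y)=LG_x(y)$.

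**Lemma 2.** *(a) For regular $\lambda$ and large $k$,*
$$|G(x,y)|\le Ck^2,\qquad\int|G(x,y)|\,dy\le C,\qquad G(x,x)\ge ck^2.$$

*(b) Suppose that $k_m\to\infty$, that $\lambda_m\to\lambda$ uniformly with a common $\Lambda$, and that $\ell_m\to\ell$ in the dual of $L_2(\Omega)$. Then the $\lambda_m$-representer $w_m\in\mathcal S_{k_m}$ of $\ell_m$ converges in $L_2$ to the $\lambda$-representer $w_\infty\in L_2(\Omega)$ of $\ell$.*

*Proof.* (a) The first bound follows from Lemma 1 and $|Lf(x)|\le Ck^2\|f\|_1$. If $|\psi|\le1$, the representer $h\in\mathcal S_k$ of $f\mapsto\int\psi Lf$ is bounded by Lemma 1, and $\int G(x,y)\psi(y)\,dy=Lh(x)$. This proves the second bound.

For the third, use $G(x,x)=\sup_f Lf(x)^2/\langle f,f\rangle_\lambda$. Choose a tensor B-spline with value at least $l^{-2}$ at a finite corner of the cell. For large $k$ it vanishes at the other corners, and its squared norm is $O(k^{-2})$.

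(b) Choose $f_m\in\mathcal S_{k_m}$ converging to $w_\infty$, and put $h_m=w_m-f_m$. Then
$$c\|h_m\|_2^2\le\ell_m(h_m)-\langle f_m,h_m\rangle_{\lambda_m}=o(\|h_m\|_2).\qquad∎$$

**Lemma 3.** *For an admissible pair and large $k$, there is a unique $\theta_k\in\Psi_n$ such that $P(Lf/p_{\theta_k})=0$ for all $f\in\mathcal S_k$. It satisfies $\|\theta_k-\theta_0\|_\infty\le Ck^{-s}$. The conclusion is uniform over pairs with common bounds in C1–C3.*

*Proof.* By (S.4),
$$P(Lf/p_\theta)=-\langle\theta-\theta_0,f\rangle_{g/p_\theta}.\tag{S.8}$$
Let $r_\theta\in\mathcal S_k$ represent this functional for the weight $g/p$, and put $\Gamma\theta=\theta+r_\theta$. Then
$$\langle\Gamma\theta-\Gamma\theta',f\rangle_{g/p}=\int\Big(\frac gp-\frac{gp}{p_\theta p_{\theta'}}\Big)L(\theta-\theta')Lf\,dx.$$
By Lemma 1, $\Gamma$ has Lipschitz constant at most $1/2$ on a fixed small uniform neighborhood of $\theta_0$. Choose $\theta^\circ\in\mathcal S_k$ within $Ck^{-s}$ of $\theta_0$. By (S.8) and Lemma 1, $\|r_{\theta^\circ}\|_\infty\le Ck^{-s}$. The contraction theorem gives a fixed point within $Ck^{-s}$ of $\theta^\circ$. Strict concavity of $P\log p_\theta$ gives uniqueness. ∎

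### S3. Proof of Theorem 2

Put $q=p_{\theta_k}$ and $\mathcal H=\{Lf/q:f\in\mathcal S_k\}$. By Lemma 3, its members have mean zero. Also,
$$\log p_{\theta_k+f}=\log q+\log(1+Lf/q).$$
The kernel of $\mathcal H$ is $K_{xy}=G(x,y)/\{q(x)q(y)\}$, with $G$ taken for the weight $gp/q^2$. Let $w_k\in\mathcal S_k$ represent $\dot\rho$ for this weight, and put $\varphi_k=Lw_k/q$.

By Lemmas 1 and 2, Theorem 1 applies with $D=Ck^2$. Its maximizer is uniformly small, so the corresponding spline belongs to $\Psi_n$. With $\beta_k=\beta(\varphi_k)$, we obtain
$$\dot\rho(\hat\theta_n-\theta_k)=\mathbb P_n\varphi_k-\beta_k/n^2+O_P(k/n+k^6/n^3).$$
Lemma 2(b) gives $\varphi_k\to\varphi_0$ in $L_2(P)$. Both functions are centered, so $\mathbb P_n(\varphi_k-\varphi_0)=o_P(n^{-1/2})$.

Set $b_k=\dot\rho(\theta_k-\theta_0)$, and let $\tilde w_k\in\mathcal S_k$ represent $\dot\rho$ for the weight $g/q$. By (S.8), for every $f\in\mathcal S_k$,
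$$b_k=\langle\theta_0-f,\tilde w_k\rangle_{g/q}-\dot\rho(\theta_0-f).\tag{S.9}$$
Take $f=\theta^\circ$. Lemma 2(b) gives
$$b_k=\int g\,L(\theta_0-\theta^\circ)\,(L\tilde w_k/q-Lw/p)\,dx=o(k^{-s}).$$

The same arguments apply to the integrals of the two marginal components of $\hat\theta_n-\theta_0$. Each is $O_P(n^{-1/2}+k^{-s}+k^4/n^2)$. The remainder $\rho(\hat\theta_n)-\rho(\theta_0)-\dot\rho(\hat\theta_n-\theta_0)$ is minus their product. This proves the expansion.

Now suppose that $F=F_1\otimes F_2$. Let $\mathcal N$ consist of the functions supported on $[0,1]^2$, and let
$$\mathcal T=\{h_1\otimes F_2+F_1\otimes h_2:h_1(\infty)=h_2(\infty)=0\}.$$
Then $L_2(\Omega)=\mathcal T\oplus\mathcal N$, and $\dot\rho$ vanishes on $\mathcal T$. The sum is orthogonal for the weight $g/p$. Indeed, $L(h_1\otimes F_2)/p$ does not depend on $\Delta_2$, whereas $\sum_{\Delta_2}Lh=0$ for $h\in\mathcal N$. The other summand is symmetric.

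Let $w'\in\mathcal S_k$ represent $\dot\rho$ for $g/p$. Since $\|q-p\|_\infty=O(k^{-s})$, we may replace $(\tilde w_k,g/q)$ by $(w',g/p)$ in (S.9) at a cost $O(k^{-s}\|\theta_0-f\|_2)$.

Let $t$ be the $\mathcal T$-component of $w'$; its factors $h_1,h_2$ are splines. Replace each $F_i$ in $t$ by a spline approximation $F_i^\circ$ with $F_i^\circ(\infty)=1$. This gives $t^\circ\in\mathcal S_k$ with $\|t-t^\circ\|_2\le Ck^{-s}\|t\|_2$. Therefore
$$c\|t\|_2^2\le\langle w',t\rangle_{g/p}=\dot\rho(t^\circ-t)+\langle w',t-t^\circ\rangle_{g/p}\le Ck^{-s}\|t\|_2.$$
For $f=F_1^\circ\otimes F_2^\circ$, the components of $\theta_0-f$ in $\mathcal T$ and $\mathcal N$ have orders $k^{-s}$ and $k^{-2s}$, respectively. Hence (S.9) is $O(k^{-2s})$. ∎

### S4. Proof of Theorem 3

Sufficiency follows from Theorem 2. Necessity follows from (i) and (ii), which we now prove.

**Example for (i).** We make $F$ and $g$ oscillate together at the scale of the knots.

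Choose $\phi,\psi\in C_c^\infty(0,1)$ with $\int\phi^2=\int\psi=1$ and with $\phi$ orthogonal to polynomials of degree less than $l$. Let $\phi_k$ consist of one copy of $\phi$ on each knot interval in $[0,1]$, with the argument rescaled affinely. Put $h=\phi_k\otimes\psi$, extended by zero, and $a=1/\log k$.

Starting from any $C^\infty$ admissible pair $(F,g)$, define
$$F'=F+ak^{-s}h,\qquad g'=c_k\,g\,\{1+a\phi_k(u_1)+a\phi_k(v_1)\},$$
where $c_k=1+O(a)$ normalizes $g'$. The marginals of $F$ are unchanged. The change in $F$ is $O(a)$ in $C^s$, and the changes in its density and in $g$ are uniformly $O(a)$. Thus the new pair is $C^\infty$ and admissible for large $k$. We claim that it satisfies
$$b_k=a^2k^{-s}\{1+o(1)\}.\tag{S.10}$$

Let $p$ and $w$ refer to the starting pair, and $q$ and $\tilde w_k$ to the new pair. Then $q=p+O(k^{-s})$, and $\tilde w_k$ is bounded and converges to $w$ in $L_2$. Use (S.9) with $f$ within $O(k^{-l})$ of $F$. Since $\dot\rho(h)=0$,
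$$b_k=ak^{-s}\Big[c_k\int\frac gp\{1+a\phi_k(u_1)+a\phi_k(v_1)\}Lh\,L\tilde w_k\,dx+O(k^{-s})\Big]+O(k^{-l}).$$

Consider the part of the integral coming from the summand 1. Each term of $Lh$ contains one factor $\phi_k(t)$, with $t=u_1$ or $t=v_1$. Integrate first in $t$. On each knot interval, $L\tilde w_k$ is a bounded polynomial of degree less than $l$, and $g/p$ is constant up to $O(1/k)$. The range of $t$ cuts at most one knot interval. By orthogonality, this part is $O(1/k)$.

For the other part, $\phi_k^2\to1$ and $\phi_k(u_1)\phi_k(v_1)\to0$ weakly in $L_2$. Hence $\{\phi_k(u_1)+\phi_k(v_1)\}Lh$ converges weakly to $Lh^*$, where $h^*=1\otimes\psi$ on the square and $h^*=0$ elsewhere. This part is therefore
$$a\{\langle h^*,w\rangle_{g/p}+o(1)\}=a\{\dot\rho(h^*)+o(1)\}=a\{1+o(1)\}.$$
This proves (S.10).

Apply the construction repeatedly, with the knots belonging to sample sizes $n_1<n_2<\cdots$. For fixed knots, $b_k$ is locally continuous in $(F,g)$ in the uniform norm, by the implicit function theorem. We can therefore choose each $n_j$ so large that the following hold.

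- The changes are summable in the norms above and keep both densities bounded away from zero.
- At stage $j$, the new bias is at least $k^{-s}/(2\log^2k)$.
- Stage $j$ changes each earlier bias by at most $2^{-j-1}$ times its initial value.

The limit pair is admissible and has $b_k\ge k^{-s}/(4\log^2k)$ along $(n_j)$. When $\kappa<\min\{1/(2s),3/8\}$, this term dominates the others in Theorem 2, and $\sqrt n\,b_k\to\infty$ along $(n_j)$.

**Example for (ii).** The first integral in (3.1) contains five factors $1/q$ at one observation, whereas the others contain at most four. We exploit this by adding a rarely inspected cell of small probability.

Choose $d<d_1<d_2<1/2$. Let $H$ be a $C^\infty$ distribution function on $[\tau_0,\tau_1]$ whose density vanishes exactly on $[0,d_1]$. Let $\zeta$ be smooth, zero on $[0,d_2]$ and positive on $(d_2,1]$. Scale it so that
$$g_1(u,v)=\zeta(v)/(1+u)$$
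is a density on $\{0\le u,\ u+d\le v\le1\}$.

Let $L_1$ be the univariate analogue of $L$, and let $p_1$ be the three cell probabilities under $H$. They are bounded away from zero on the support of $g_1$. Put $\lambda_1=g_1/p_1$ there and $\lambda_1=0$ elsewhere. The weight $\lambda^0=\lambda_1\otimes\lambda_1$ is regular.

Define $\omega\in L_2[0,1]$ by $\int\lambda_1L_1\omega\,L_1f=\int_0^1f$ for all $f$. The orthogonal decomposition in Section S3 holds for $\lambda^0$ with $F_1=F_2=H$. Testing against tensor products in $\mathcal N$ shows that $w^0=\omega\otimes\omega\in\mathcal N$ represents $\dot\rho$ at $H\otimes H$.

Taking $f$ supported in $[0,d_1]$ gives, for almost every $u\in[0,d_1]$,
$$\int_{u+d}^1\zeta(v)\Big\{\frac{\omega(u)}{H(0)}+\frac{\omega(u)-\omega(v)}{H(v)-H(0)}\Big\}dv=1+u.$$
This has the form $A_1(u)\omega(u)=1+u+A_2(u)$. Here $A_1>0$ and $A_2$ are continuous, and both are constant on $[0,d_1-d]$. So $\omega$ has a version that is continuous on $[0,d_1]$ and strictly increasing on $[0,d_1-d]$.

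Consequently, there is a closed disk in $\{0<u,\ u+d<v<d_1\}$ on which $\omega(v)-\omega(u)$ has one strict sign. Let $\chi\ge0$ be a nonzero smooth function supported in it. Then
$$Lw^0\ge c\quad\text{on }\mathcal R=\{\chi\otimes\chi>0,\ \Delta=(2,2)\}.\tag{S.11}$$

Let $H_\eta$ mix $H$ with the uniform distribution on $[\tau_0,\tau_1]$, giving weight $\eta$ to the latter. Set
$$F_\eta=H_\eta\otimes H_\eta,\qquad g_\eta\propto g_1\otimes g_1+\eta^6\chi\otimes\chi+\eta^8.$$
This pair is smooth and admissible. In what follows, constants do not depend on small $\eta$. The cell probabilities satisfy:

- $p\ge c\eta^2$ everywhere, and $p\asymp\eta^2$ on $\mathcal R$;
- $p\ge c\eta$ unless $\Delta=(2,2)$;
- $p\ge c$ on the support of $g_1\otimes g_1$.

For fixed $\eta$ and large $k$, we have $1/2\le q/p\le2$. The weights $g_\eta p/q^2$ are then regular with a common $\Lambda$. They converge uniformly to $\lambda^0$ as $k\to\infty$ and then $\eta\to0$. Lemmas 1 and 2 thus give bounds on $w_k$ and $G$ that are independent of $\eta$, and
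$$\lim_{\eta\to0}\limsup_{k\to\infty}\|w_k-w^0\|_2=0.\tag{S.12}$$

Substitute $\varphi_k=Lw_k/q$ and $K_{xy}=G(x,y)/\{q(x)q(y)\}$ in (3.1). In the last three integrals, each variable carries a weight $g_\eta p/q^j$ with $j\le4$. This is at most $Cg_\eta/p^3\le C$. The argument for (S.1), applied to $G$, bounds these integrals by $Ck^4$.

The first integral is
$$\int g_\eta\,p\,q^{-5}\,G(x,x)^2\,Lw_k(x)\,dx.$$
Apart from the summand $\eta^6\chi\otimes\chi$ on $\mathcal R$, every contribution to $g_\eta/p^4$ is bounded. These contributions give $O(k^4)$. The excepted summand has weight comparable to $\eta^{-2}\chi\otimes\chi$. Since $G(x,x)\asymp k^2$, (S.11) gives
$$\beta_k\ge k^4\big\{\eta^{-2}(c-C\|w_k-w^0\|_2)-C\big\}.$$

By (S.12), we can fix $\eta$ so that $\liminf_k\beta_k/k^4>0$. Take $(F^*,g^*)=(F_\eta,g_\eta)$. Since $l\ge2$, Theorem 2 applies with $s=3/2$. It gives (ii) with $m_n=\beta_kn^{-3/2}$. ∎

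### S5. Proof of Theorem 4

Suppose that a complex weight is uniformly within $\epsilon_0$ of a regular weight. Applying Lemma 1 to the regular weight gives $\|h\|_\infty\le C+C\epsilon_0\|h\|_\infty$. For small fixed $\epsilon_0$, Lemma 1 therefore holds for the complex bilinear form. In particular, its Gram matrix is invertible, and the two upper bounds in Lemma 2(a) remain valid.

Formula (3.1) expresses $\beta_k$ as a function $\mathcal B_k(gp,q,\dot\rho)$. Let the subscript $t$ refer to the pair in the theorem, and identify $\dot\rho_t$ with its bounded density on $\Omega$. By the preceding paragraph, $k^{-4}\mathcal B_k$ is holomorphic and bounded, uniformly in $k$, on a fixed complex uniform neighborhood of
$$\{(g_tp_t,p_t,\dot\rho_t):0\le t\le1\}.$$
By Cauchy's estimate and Lemma 3, replacing $q_t$ by $p_t$ changes $k^{-4}\beta_k$ by $O(k^{-s})$.

The three arguments $g_tp_t$, $p_t$ and $\dot\rho_t$ are polynomials in $t$. By Montel's theorem, along a subsequence of sample sizes, $k^{-4}\mathcal B_k(g_tp_t,p_t,\dot\rho_t)$ converges to a function holomorphic on a connected neighborhood of $[0,1]$. This limit is positive at $t=1$, so it has finitely many zeros in $[0,1]$.

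At every other $t$, we have $|\beta_k|\asymp k^4$ along the subsequence, and $|\beta_k|n^{-3/2}$ is bounded away from zero. Since $s\kappa\ge1/2$, also $b_k=o(n^{-1/2})$. Theorem 2 now excludes (2.1). ∎

### S6. Proof of Theorem 5

Theorem 1, (S.4) and Lemma 3 give, for sufficiently small $\gamma>0$,
$$\|\hat\theta_n-\theta_0\|_\infty=O_P(k^{-s}+kn^{\gamma-1/2})=o_P(k^{-2}).$$
Identify $\infty$ with $\tau_1$, and take a tensor spline on $[\tau_0,\tau_1]^2$ within $O(k^{-s})$ of $F$. Reset its coefficients so that it equals $\hat\theta_n$ on each of the three parts of $\Omega$, zero on the lower edges, and one at the upper corner. For large $k$, these requirements involve disjoint sets of coefficients. By the coefficient bound, each change is $o_P(k^{-2})$, uniformly over the coefficients. The resulting spline $\tilde F$ satisfies $\|\tilde F-F\|_\infty=o_P(k^{-2})$.

On the supports of any four B-splines occurring in (4.1), $F$ is within $o(k^{-2})$ of a quadratic Taylor polynomial $Q$, uniformly in the location. Since $l\ge3$, $Q$ is itself a spline. Its four coefficients therefore differ from those of $\tilde F$ by $o_P(k^{-2})$.

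The mixed difference of the coefficients of $Q$ equals $\partial_1\partial_2Q$ times a product of two spacings of Greville abscissae. By C2 and C4, it is at least $ck^{-2}$. Hence $\tilde F\in\Psi_n'$ with probability tending to one.

Every member of $\Psi_n'$ restricts to an element of $\mathcal S_k$. By Theorem 1, $\hat\theta_n$ is the unique maximizer among all such elements with finite log likelihood. This proves the first assertion, and Theorem 3 gives the second. ∎
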